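\documentclass[11pt, reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pto}{\overset{p}{\to}}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title[The eigenvector friendship paradox and the Anderson Hamiltonian]{The Eigenvector Friendship Paradox for Random Geometric Graphs and the Anderson Hamiltonian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study eigenvector centrality and its friendship paradox in the random geometric graph with $n$ uniform points and connection radius $\eps_n\to0$ on the flat torus of dimension $d\le3$. The spectral gap of the underlying graphon closes in this model. Suppose that $n\eps_n^4$ has a positive finite limit. We prove that the principal eigenvector converges in law, in the uniform norm, to the ground state $\phi$ of the continuous Anderson Hamiltonian with white noise potential, which is renormalized when $d=2,3$. The largest eigenvalues, centered and rescaled, converge jointly to its eigenvalues. It follows that the rescaled empirical distribution of the friendship biases converges to a random scale mixture of Gaussian laws, and that the average bias times the mean degree converges to the non-degenerate random variable $\int\phi$. This last limit is replaced by $1$ if $n\eps_n^4\to\infty$, and by $0$ if $n\eps_n^4\to0$ and the mean degree is much larger than $\log n$.
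\end{abstract}

\keywords{Generalized friendship paradox, eigenvector centrality, random geometric graphs, Anderson Hamiltonian, white noise, renormalization}
\subjclass[2020]{05C80, 60B20, 60H25}
\maketitle

\section{Introduction}

On average, people have fewer friends than their friends have. This observation of \cite{feld} is called the friendship paradox, and its versions for attributes other than the degree are called generalized friendship paradoxes \citep{eomjo}. One attribute for which the paradox holds on every connected graph is eigenvector centrality, the entry of the principal eigenvector of the adjacency matrix. This was proved by \cite{higham} when friends are sampled through a uniform edge, and by \cite{hv} when each vertex is compared with the average of its neighbors. We refer to the second statement as the \emph{eigenvector friendship paradox} (EFP).

The paradox concerns an average, and more is learned from the empirical distribution of the individual biases. For the degree, this distribution was studied on sparse random graphs by \cite{hdhp}. For eigenvector centrality, \cite{bch} found its limit on random graphs generated by a fixed continuous graphon. That limit is deterministic and is given by the principal eigenpair of the graphon. Their proof, like the centrality results of \cite{avella} and \cite{dasaratha}, needs a spectral gap that dominates the noise. Eigenvector centrality can behave quite differently when the noise wins, as \cite{mzn} showed for networks with hubs. The question of how the paradox interacts with localization and delocalization was raised in \citet[Section 5]{hv}.

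The gap closes for a simple reason whenever friendships are formed between nearby individuals. The standard model is the random geometric graph. When its radius is fixed, its spectrum is governed by an integral operator \citep{kg}. When the radius shrinks, not too fast, the low eigenvectors of the graph \emph{Laplacian} still have deterministic limits \citep{gts}. The adjacency matrix differs from minus the Laplacian by the diagonal matrix of degrees, and the fluctuations of the degrees act as a random potential.

The continuum operator with a white noise potential is the Anderson Hamiltonian. In dimension one it is defined by its quadratic form \citep{fn}. In dimensions two and three it exists only after an infinite renormalization, and it was constructed with paracontrolled calculus and regularity structures by \cite{ac}, \cite{labbe} and \cite{guz}. An invariance principle for the two-dimensional lattice with a small random potential is due to \cite{cgp}. The result closest to ours is that of \cite{cl}. They retain each edge of the $m$-th power of the $n$-cycle with a fixed probability, and prove a localization transition at $m\asymp n^{3/5}$. At the transition, the leading eigenpairs converge to those of the one-dimensional Anderson Hamiltonian. Their model is one-dimensional, and its limit needs no renormalization.

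In the present work we find the scaling limit of the upper spectral edge, and of the EFP, for random geometric graphs on the torus in dimensions one, two and three. The critical radius is of order $n^{-1/4}$ in all three dimensions. At this radius the degrees are all asymptotically equal, yet the eigenvector centrality converges to a random non-constant function, the ground state of the Anderson Hamiltonian. Thus the bias distribution obeys no law of large numbers, in contrast with the case of a fixed graphon. To our knowledge, the renormalized operators in dimensions two and three have not previously been obtained as limits of adjacency matrices of random graphs.

The proof uses no perturbative expansion and never computes a renormalization constant. We conjugate the adjacency matrix by the solution of a sublinear version of the eigenvector equation, and control this solution by its response to moving the points. Several ingredients have precedents. Exponential changes of variable for this operator appear in \cite{hl} and \cite{cc}. Variance bounds through Green functions are central to stochastic homogenization \citep{go}. Spectral gap inequalities replace diagrams in \cite{lott} and \cite{hs}, and characterize limits in \cite{temp}. Concentration by Lipschitz extension from a good event is used in \cite{combes}.

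\section{Setup and Main Results}

\paragraph{\bf Eigenvector Friendship Paradox.}
Consider a connected graph on $[n]$ with adjacency matrix $A_n$, degrees $d_i$ and eigenvalues $\lambda_1>\lambda_2\ge\cdots$. Let $r=(r_i)$ be the positive eigenvector for $\lambda_1$ with $\frac1n\sum_ir_i^2=1$. The bias of vertex $i$ and the average bias are
\[
\Delta^E_{i,n}=\frac1{d_i}\sum_jA_{ij}r_j-r_i=\Big(\frac{\lambda_1}{d_i}-1\Big)r_i,\qquad \Delta^E_{[n]}=\frac1n\sum_i\Delta^E_{i,n}.
\]
Summing the eigenvector equation gives the first identity below, and the second follows from it:
\begin{equation}\label{eq:identity}
\sum_i(\lambda_1-d_i)r_i=0,\qquad \Delta^E_{[n]}=\frac1n\sum_i\frac{(\lambda_1-d_i)^2}{\lambda_1d_i}\,r_i .
\end{equation}

\medskip\noindent
\textbf{Model.} Let $\T=\R^d/\mathbb Z^d$, with Euclidean distance $|x-y|$, and let $X_1,\dots,X_n$ be i.i.d.\ uniform on $\T$. Distinct vertices $i,j$ are joined when $|X_i-X_j|\le\eps=\eps_n$. Writing $\omega_d$ for the volume of the unit ball, put
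\[
m=n\omega_d\eps^d,\qquad \tau=\frac{\eps^2}{2(d+2)},\qquad \gamma_n=\frac1{\tau\sqrt n}=\frac{2(d+2)}{\sqrt{n\eps^4}} .
\]
The mean degree is asymptotic to $m$. In all our results $m/\log n\to\infty$. Hence the graph is connected with probability tending to one, and $\max_i|d_i/m-1|\pto0$. Definitions on the disconnected event are immaterial. We study the rescaled empirical bias distribution
\[
\mu_n^E=\frac1n\sum_{i=1}^n\delta_{\sqrt m\,\Delta^E_{i,n}} .
\]

\noindent
\textbf{Assumption A.} $d\in\{1,2,3\}$, $\eps_n\to0$ and $\gamma_n\to\gamma\in[0,\infty)$.

\medskip\noindent
\textbf{The Anderson Hamiltonian.} Let $\xi$ be standard white noise on $\T$ minus its spatial average. Fix a smooth, even, compactly supported probability density, and let $\eta_s$ be its dilation to scale $s$. We write $\nabla^2$ for the Laplacian. We use the following known result (\citealp{labbe}, with periodic boundary conditions, after a change of sign and scale; see also \citealp{ac,guz}). For $d\le3$ there are deterministic constants $C_s$ such that, as $s\downarrow0$,
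\begin{equation}\label{eq:AH}
\mathcal H^s=\nabla^2+\gamma\,\eta_s*\xi-C_s
\end{equation}
converges in probability, in the norm resolvent sense, to a self-adjoint operator $\mathcal H_\gamma$ with compact resolvent. Moreover, the ordered eigenvalues of $\mathcal H^s$ converge in probability to the eigenvalues $\Lambda_1\ge\Lambda_2\ge\cdots$ of $\mathcal H_\gamma$. For $\gamma>0$ and $d=2,3$, the constants $C_s$ diverge. For $\gamma=0$ we take $\mathcal H_0=\nabla^2$.

Almost surely, $\Lambda_1$ is simple and has a continuous, strictly positive eigenfunction $\phi$ with $\int\phi^2=1$. These facts will also come out of our proof.

\begin{theorem}\label{Th.edge}({\bf Scaling limit of the spectral edge and of eigenvector centrality})
Suppose Assumption A holds. There are deterministic numbers $a_n\sim m$, and a coupling of the graphs with $\xi$, such that
\[
\frac{\lambda_j-a_n}{m\tau}\pto\Lambda_j\quad\text{for every fixed }j\ge1,\qquad\text{and}\qquad \max_{i\le n}|r_i-\phi(X_i)|\pto0 .
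\]
\end{theorem}

\begin{theorem}\label{Th.bias}({\bf Limit of the empirical bias distribution})
Suppose Assumption A holds. In the coupling of Theorem \ref{Th.edge},
\[
\mu_n^E\Rightarrow\mu_\infty=\int_\T\mathcal N\big(0,\phi(x)^2\big)\,dx\quad\text{in probability},\qquad m\,\Delta^E_{[n]}\pto\int_\T\phi(x)\,dx .
\]
If $\gamma=0$, then $\phi\equiv1$. If $\gamma>0$, then $\int\phi$ lies in $(0,1)$ almost surely and is not almost surely constant.
\end{theorem}

The next result complements these two on the other side of the critical scale. Its proof is short and independent of theirs.

\begin{theorem}\label{Th.sub}({\bf Below the critical scale})
Suppose that $d\le3$, $n\eps^4\to0$ and $m/\log n\to\infty$. Then $\frac1n\sum_ir_i\pto0$, $m\,\Delta^E_{[n]}\pto0$, and $\mu_n^E\Rightarrow\delta_0$ in probability.
\end{theorem}

We now describe the reduction behind Theorem \ref{Th.edge}. For a finite measure $\nu$ on $\T$, let
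\[
T_\nu f(x)=\int w(x-y)f(y)\,\nu(dy),\qquad w(x)=\frac{\mathbf 1\{|x|\le\eps\}}{\omega_d\eps^d}.
\]
If $\nu_n=\frac1n\sum_i\delta_{X_i}$, then $T_{\nu_n}$ acts on $L^2(\nu_n)$ as the matrix $(A_n+I)/m$. Fix a large number $M\ge1$, put $\beta=M\tau$, and let $h_\nu$ solve
\begin{equation}\label{eq:nonlinear}
T_\nu e^{h}=e^{(1+\beta)h}\quad\text{on }\T .
\end{equation}
Conjugation by $e^{h}$ turns $\tau^{-1}(T_\nu-1)$ into a reversible Markov generator plus the potential $\tau^{-1}(e^{\beta h}-1)$. We will see that the spectral edge then depends continuously on $h$, and that all divergent constants sit in the spatial mean of $h$. Two statements remain to be proved, each with probability close to one when $M$ is large.

\smallskip
\noindent\textbf{Part 1:} $h_{\nu_n}$ satisfies a H\"older bound down to the scale $\eps$, uniformly in $n$.

\noindent\textbf{Part 2:} for small $s$ and large $n$, the function $h_{\nu_n}-h_{\nu_n*\eta_s}$ is close to a deterministic constant.

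\begin{remark}
The centering $a_n$ is not made explicit. The proof uses the symmetries of the torus and of the uniform distribution. The restriction $d\le3$ enters through the square integrability of the Green function.
\end{remark}

\section{Proofs}

The proof of Theorem \ref{Th.edge} has the following steps.
\begin{enumerate}
\item We bound Green functions of random walks with jumps of length at most $\eps$.
\item We show that the difference of two solutions of \eqref{eq:nonlinear} solves an exact linear equation for such a walk.
\item We prove \textbf{Part 1} by concentration, symmetry and a continuity argument.
\item We study the continuum Green function and pass to the continuum along deterministic sequences.
\item We prove \textbf{Part 2} by a variance inequality that acts as a contraction.
\end{enumerate}

Assumption A is in force until the proof of Theorem \ref{Th.sub}. In particular $\eps\ge cn^{-1/4}$. Unless stated otherwise, the constants $C,c>0$ depend only on $d$ and $\sup_n\gamma_n$, and \emph{not on $M$}. We keep $M$ fixed as $n\to\infty$, and all statements are for $n$ large depending on $M$. Functions in the discrete equations are bounded, Borel and defined at every point of $\T$. The norm $\|f\|_2$ and the mean $\bar f$ refer to Lebesgue measure.

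Let $\ell$ be the power of $2$ in $(\frac12\eps n^{-1/20},\eps n^{-1/20}]$. The half-open dyadic cubes of side $\ell$ are called \emph{cells}. A measure $\nu$ is \emph{regular} if
\[
|\nu(Q)\ell^{-d}-1|\le1/\log n
\]
for every open or closed axis-parallel cube $Q$ of side $\ell$. The regular measures form a convex set. It is invariant under translations, point reflections and convolution with probability measures. Since $\ell=o(\eps)$, we have $T_\nu1=1+o(1)$ uniformly over regular $\nu$. Since $n\ell^d\ge cn^{1/10}$, Chernoff's bound on a grid of mesh $\ell/\lceil\log n\rceil^2$ gives
\begin{equation}\label{eq:reg}
\PP(\nu_n\text{ is not regular})\le n^{-10}.
\end{equation}
Define
\[
g(x)=M^{-1/20}(|x|+\eps)^{-9d/20}.
\]
This function varies by a bounded factor on each cube of side $\ell$. Thus, for regular $\nu$,
\begin{equation}\label{eq:g}
\|g\|_2^2+\sup_x\int g(x-z)^2\nu(dz)\le CM^{-1/10},\qquad \frac{\|g\|_\infty}{n\tau}\le Cn^{-1/2+27/80}\le Cn^{-1/8}.
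\end{equation}

\begin{lemma}\label{L.green}
Let $\nu$ be regular. Let $J$ be symmetric with $e^{-11}w(x-y)\le J(x,y)\le e^{11}w(x-y)$, let $e^{-11}\le\kappa(x)\le e^{11}$, and put
\[
\mathcal L_Jv(x)=\frac1\tau\int J(x,y)\big(v(y)-v(x)\big)\nu(dy).
\]
For bounded $f$, the equation $M\kappa v-\mathcal L_Jv=f$ has a unique bounded solution. There is $\alpha=\alpha(d)\in(0,\frac1{20}]$ such that, if $|f|\le w*\sigma$ for a finite positive measure $\sigma$, then
\[
|v(x)|\le C\,g*\sigma(x),\qquad |v(x)-v(y)|\le C(|x-y|+\eps)^\alpha\big(g*\sigma(x)+g*\sigma(y)\big).
\]
\end{lemma}

\begin{proof}
Let $q(x)=\int J(x,y)\nu(dy)\asymp1$, $\pi=q\nu$ and $p(x,y)=J(x,y)/(q(x)q(y))$. Then $p$ is a symmetric Markov kernel with respect to $\pi$. Denote its operator by $P$ and its iterated kernels by $p_j$. The equation reads
\begin{equation}\label{eq:fixed}
(1+\beta\kappa/q)\,v=Pv+\tau f/q,
\end{equation}
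so existence and uniqueness follow by contraction.

In Steps 1 and 2 we lift the chain periodically to $\R^d$ and take $\eps$ as the unit of length. Then $p\asymp\mathbf 1\{|x-y|\le1\}$, and $\pi(Q)\asymp|Q|$ for all cubes of side at least $1/8$.

\emph{Step 1: heat kernel.} Divide a cube $B$ of side $R\ge1$ into equal cubes of side between $1/8$ and $1/4$. Any two points in the same or in adjacent small cubes are within distance $1$. The Poincar\'e inequality for the grid, applied to the averages over the small cubes, gives
\begin{equation}\label{eq:poincare}
\inf_{b\in\R}\int_B(u-b)^2d\pi\le CR^2\iint_{B\times B}p(x,y)(u(x)-u(y))^2\,d\pi\, d\pi .
\end{equation}
Tile $\R^d$ by such cubes and use $p_2\ge cp$. This yields, in the norms of $\pi$, the Nash inequality
\[
\|u\|_2^2\le CR^2\big(\|u\|_2^2-\|Pu\|_2^2\big)+CR^{-d}\|u\|_1^2,\qquad R\ge1 .
\]
Applying it to $u=p_j(x,\cdot)$ and iterating gives $p_j\le Cj^{-d/2}$. For symmetric Markov kernels with jumps of length at most one, \citet[Theorem 2.1]{hsc} show that this uniform bound implies
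\begin{equation}\label{eq:gauss}
p_j(x,y)\le Cj^{-d/2}\exp\big(-c|x-y|^2/j\big),
\end{equation}
with constants depending only on $d$ and the constant in the uniform bound. It holds at all points, because $p_{j+2}(x,y)$ is an average of $p_j$ against measures that are absolutely continuous with respect to $\pi$.

\emph{Step 2: oscillation.} We adapt the logarithmic estimate of \cite{moser}. Let $B_R$ denote concentric cubes of half-side $R$. We claim that for some $\delta>0$, all $R\ge C$ and all bounded $u$,
\begin{equation}\label{eq:osc}
\osc_{B_R}u\le(1-\delta)\osc_{B_{5R}}u+\delta^{-1}R^2\sup_{B_{5R}}|u-Pu| .
\end{equation}
Normalize so that $u$ has infimum $0$ and supremum $1$ on $B_{5R}$. We may assume $R^2|u-Pu|\le\delta$ there, since otherwise the claim is trivial. Replacing $u$ by $1-u$ if necessary, we may also assume that $u\ge1/2$ on at least half of the $\pi$-measure of $B_{3R}$. Put $U=u+\delta$, so that $|U-PU|\le U/R^2$ on $B_{5R}$.

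Let $\chi$ be a $C/R$-Lipschitz cutoff, equal to $1$ on $B_{3R}$ and to $0$ outside $B_{4R}$. Integrate $U-PU$ against $\chi^2/U$, and use the identity
\[
(a-b)\Big(\frac{s^2}a-\frac{t^2}b\Big)=(s-t)^2-ab\Big(\frac sa-\frac tb\Big)^2
\]
together with $(a-b)^2/(ab)\ge(\log a-\log b)^2$. We obtain
\[
\iint_{B_{3R}\times B_{3R}}p(x,y)\big(\log U(x)-\log U(y)\big)^2d\pi\, d\pi\le CR^{d-2}.
\]
The function $\Psi=(\log\frac1{2U})_+$ vanishes on half of $B_{3R}$, so \eqref{eq:poincare} gives $\int_{B_{3R}}\Psi\,d\pi\le CR^d$. Also $\Psi\le\log\frac1{2\delta}$, and Jensen's inequality gives $P\Psi\ge\Psi-R^{-2}$ on $B_{4R}$.

By \eqref{eq:gauss} and the strong Markov property, there is $c_0>0$ such that the chain started at $x\in B_R$ leaves $B_{3R}$ within $j=\lceil c_0R^2\rceil$ steps with probability at most $1/2$. Optional stopping gives
\[
\Psi(x)\le\frac j{R^2}+Cj^{-d/2}\int_{B_{3R}}\Psi\,d\pi+\frac12\log\frac1{2\delta}\le C+\frac12\log\frac1{2\delta},
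\]
with $C$ independent of $\delta$. Hence $U(x)\ge c\sqrt\delta\ge2\delta$ if $\delta$ is small. This proves \eqref{eq:osc}.

Iterating \eqref{eq:osc} and returning to the original units, we find $\alpha\in(0,\frac1{20}]$ such that, whenever $|x-y|+\eps\le R$,
\begin{equation}\label{eq:holder}
|u(x)-u(y)|\le C\Big(\frac{|x-y|+\eps}R\Big)^\alpha\sup_{B(x,R)}\Big(|u|+\frac{R^2}\tau|u-Pu|\Big).
\end{equation}

\emph{Step 3: conclusion.} Write $f=\int f_z\,\sigma(dz)$ with $f_z=fw(\cdot-z)/(w*\sigma)$, where $0/0=0$. By linearity it suffices to treat $\sigma=\delta_z$. Let $\varrho=|x-z|+\eps$ and $a=1-3d/10\ge1/10$. Iterate \eqref{eq:fixed}, periodize \eqref{eq:gauss}, and use $e^{-cMt}\le C(Mt)^{-a}$. This gives
\[
|v(x)|\le C\tau\sum_{t\in\{\tau,2\tau,\dots\}}e^{-cMt}\big(1+t^{-d/2}e^{-c\varrho^2/t}\big)\le CM^{-a}\varrho^{2-d-2a}\le CM^{-1/10}\varrho^{-2d/5},
\]
which implies the first bound.

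For the second, assume $|x-z|\le|y-z|$ and put $R=\varrho M^{-1/2}/8$. We claim that
\[
|v(x)-v(y)|\le C\big((|x-y|+\eps)/R\big)^\alpha M^{-1/10}\varrho^{-2d/5}.
\]
If $|x-y|+\eps>R$, this follows from the bound on $|v|$. Otherwise $f$ vanishes on $B(x,R)$, so $|v-Pv|\le C\beta|v|$ there, and \eqref{eq:holder} applies. Since $\alpha\le1/20$, the right side is at most $C(|x-y|+\eps)^\alpha g(x-z)$.
\end{proof}

With this $\alpha$, define the seminorm
\[
[h]=\sup_{x,y\in\T}\frac{|h(x)-h(y)|}{(|x-y|+\eps)^{\alpha/2}} .
\]
The diameter of $\T$ is less than one, so $\osc h\le[h]$ for large $n$.

For regular $\nu$, the map $h\mapsto(1+\beta)^{-1}\log T_\nu e^h$ is a contraction in the supremum norm. Hence \eqref{eq:nonlinear} has a unique bounded solution $h_\nu$, and
\begin{equation}\label{eq:crude}
\beta\|h_\nu\|_\infty\le\|\log T_\nu1\|_\infty=o(1).
\end{equation}
For fixed $n$, the map $\nu\mapsto h_\nu$ is continuous from total variation to the supremum norm, and therefore also to $[\,\cdot\,]$. It commutes with translations and point reflections, and it sends Lebesgue measure to $0$.

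\begin{lemma}\label{L.twopoint}
Let $\nu,\nu'$ be regular, and put $v=h_{\nu'}-h_\nu$ and $\sigma=\tau^{-1}|\nu'-\nu|$.
\begin{enumerate}[(a)]
\item If $[h_\nu],[h_{\nu'}]\le5$, then $v$ satisfies the two bounds of Lemma \ref{L.green}.
\item If $[h_\nu]\le4$ and $|\nu'-\nu|(\T)\le2/n$, then $\|v\|_\infty+[v]\le Cn^{-1/8}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $h=h_\nu$, $h'=h_{\nu'}$, $u=e^{h-\bar h}$ and $u'=e^{h'-\bar h'}$. Then $T_\nu u=e^{\beta h}u$ and $T_{\nu'}u'=e^{\beta h'}u'$. Therefore
\[
u(x)u'(x)\big(e^{\beta h'(x)}-e^{\beta h(x)}\big)=u(x)T_{\nu'-\nu}u'(x)+\int w(x-y)\big(u(x)u'(y)-u'(x)u(y)\big)\nu(dy).
\]
Let $\mathsf L(a,b)=(a-b)/(\log a-\log b)$ be the logarithmic mean, which is symmetric and lies between $a$ and $b$. The logarithms of $u(x)u'(y)$ and $u'(x)u(y)$ differ by $v(y)-v(x)$. Dividing by $\tau$, we obtain the exact equation
\begin{equation}\label{eq:linear}
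M\kappa v-\mathcal L_Jv=\tau^{-1}u\,T_{\nu'-\nu}u',
\end{equation}
where
\[
\kappa=uu'\,\mathsf L(e^{\beta h},e^{\beta h'}),\qquad J(x,y)=w(x-y)\,\mathsf L\big(u(x)u'(y),u'(x)u(y)\big).
\]
The kernel $J$ is symmetric. Since $e^{-5}\le u,u'\le e^5$ and \eqref{eq:crude} holds, Lemma \ref{L.green} applies and gives (a).

For (b), move along the segment from $\nu$ to $\nu'$. As long as the seminorm of the solution is at most $5$, part (a) and \eqref{eq:g} show that it is at most $4+Cn^{-1/8}$. By continuity it never reaches $5$, and (a) applies at the endpoint.
\end{proof}

Part (a) assumes nothing about the measures between $\nu$ and $\nu'$. This is what will allow a Lipschitz extension from a set that need not be convex.

In what follows, a superscript $j$ means that $X_j$ has been replaced by an independent copy $X_j'$, and $\E'$ is the expectation over these copies. We use the Efron--Stein inequality
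\[
\E\|F-\E F\|^2\le\tfrac12\sum_j\E\|F-F^j\|^2,
\]
which extends from real to Hilbert space valued $F$ by summing over coordinates. For a symmetric probability measure $\eta$ on $\T$, let $N_\eta=[h_{\nu_n*\eta}]$ if $\nu_n$ is regular, and $N_\eta=\infty$ otherwise. Put $Y_\eta=\min(N_\eta,3)$.

\begin{lemma}\label{L.part1}[Proof of {\bf Part 1}]
Uniformly over symmetric probability measures $\eta$, including $\eta=\delta_0$,
\[
\sum_j\E(Y_\eta-Y_\eta^j)^2\le CM^{-1/10}+o(1),\qquad \PP(N_\eta>1)\le CM^{-1/10}+o(1).
\]
\end{lemma}

\begin{proof}
Drop the subscript $\eta$. Write $h=h_{\nu_n*\eta}$ and $g_{xy}(z)=g*\eta(x-z)+g*\eta(y-z)$. By Jensen's inequality and \eqref{eq:g}, the integral of $g_{xy}^2$ against Lebesgue measure, or against a regular $\nu_n$, is at most $CM^{-1/10}$.

\emph{Step 1: variance.} By exchangeability, $\E(Y-Y^j)^2=2\E(Y-Y^j)_+^2$. By \eqref{eq:reg} we may assume that both samples are regular. If $Y>Y^j$, then $N^j<3$, and so $N\le4$ by Lemma \ref{L.twopoint}(b). Choose $x,y$, depending only on $X=(X_1,\dots,X_n)$, that attain the supremum defining $N$ up to $1/n$. Lemma \ref{L.twopoint}(a) gives
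\[
(Y-Y^j)_+\le\frac1n+\frac C{n\tau}\big(g_{xy}(X_j)+g_{xy}(X_j')\big).
\]
Square, sum over $j$, and use $n/(n\tau)^2=\gamma_n^2$. This proves the first assertion.

\emph{Step 2: a gap in the distribution of $N$.} We show that
\begin{equation}\label{eq:gap}
\PP(1<N\le3)\le CM^{-1/10}+o(1).
\end{equation}
Fix $x,y$ and put $\varrho=|x-y|+\eps$. On the set of configurations $\mathcal A=\{N\le3\}$, Lemma \ref{L.twopoint}(a) shows that $f(X)=h(x)-h(y)$ is $1$-Lipschitz for the metric
\[
\mathsf d(X,X')=\sum_j\big(a(X_j)+a(X_j')\big)\mathbf 1\{X_j\ne X_j'\},\qquad a=\frac{C\varrho^\alpha}{n\tau}\,g_{xy}.
\]
Thus $F_0(X)=\inf_{X'\in\mathcal A}(f(X')+\mathsf d(X,X'))$ is a $1$-Lipschitz, universally measurable extension of $f$ to all configurations. (If $\mathcal A$ is empty there is nothing to prove.)

Let $\iota$ be the reflection $z\mapsto x+y-z$, acting on all the points. It preserves $\mathcal A$, $\mathsf d$ and the law of $X$, and $f\circ\iota=-f$. Hence $F=(F_0-F_0\circ\iota)/2$ is a $1$-Lipschitz extension of $f$ with \emph{mean zero}. Its $j$-th Doob martingale increment is bounded by $a(X_j)+\int a$. Freedman's martingale version of Bernstein's inequality \citep{freedman} and \eqref{eq:g} now give
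\begin{equation}\label{eq:tail}
\PP\big(\mathcal A,\ |h(x)-h(y)|>t\varrho^\alpha\big)\le2\exp\Big(-c\min\big\{t^2M^{1/10}\gamma_n^{-2},\ tn^{1/8}\big\}\Big).
\end{equation}

We apply this along a dyadic chain. Let $2^{-I}\in(\eps/2,\eps]$. For $i\le I$, a \emph{link of level $i$} is a pair of points of the grid of mesh $2^{-i}$ that are neighbors, diagonally or otherwise. A \emph{final link} joins a point of the grid of mesh $\ell$ to its rounding in the grid of mesh $2^{-I}$. A link is \emph{bad} if $|h(x)-h(y)|>b\varrho^{\alpha/2}$, where $b>0$ is a small constant.

There are at most $C2^{id}$ links of level $i$, and for them we use \eqref{eq:tail} with $t=b\varrho^{-\alpha/2}\ge cb2^{i\alpha/2}$. There are at most $Cn$ final links. For them $t\ge cb$ and $t/\gamma_n\ge cbn^{\alpha/8}$, because $\gamma_n\eps^{\alpha/2}\le C(\gamma_n\eps^2)^{\alpha/4}\le Cn^{-\alpha/8}$. Summing, the probability that $\mathcal A$ holds and some link is bad is at most $C_bM^{-1/10}+o(1)$.

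Finally, on $\mathcal A$ and for $x,y$ in the same cell, \eqref{eq:nonlinear} and regularity give
\[
|h(x)-h(y)|\le C\int|w(x-z)-w(y-z)|\,(\nu_n*\eta)(dz)\le C\ell/\eps=o(\eps^{\alpha/2}).
\]
If no link is bad, summing along chains therefore gives $N\le Cb+o(1)$. Choosing $b$ small proves \eqref{eq:gap}.

\emph{Step 3: continuity.} We may assume that $M$ is large, since otherwise the second assertion is trivial. For $t\in[0,1]$, let $Y_t$ correspond to the measure $(1-t)\,\mathrm{Leb}+t\eta$. Then $\E Y_t$ is continuous in $t$, and $\E Y_0=o(1)$. By Step 1, $\operatorname{Var}Y_t\le CM^{-1/10}+o(1)$.

If $\E Y_t=3/2$ for some $t$, Chebyshev's inequality would give $\PP(1<Y_t<2)\ge1/2$, contradicting \eqref{eq:gap}. So $\E Y_1<3/2$. Chebyshev's inequality then gives $\PP(N\ge3)\le CM^{-1/10}+o(1)$. Together with \eqref{eq:gap}, this completes the proof.
\end{proof}

We turn to the continuum. Let $\mathcal K$ be the compact set of functions $k\in C(\T)$ with $\bar k=0$ and $|k(x)-k(y)|\le2|x-y|^{\alpha/2}$. For $k\in\mathcal K$, let $G_k(x,z)$ be the symmetric Green function of $Me^{2k}-\nabla\cdot(e^{2k}\nabla)$ on $\T$, and put
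\[
R_k(x,z)=G_k(x,z)e^{2k(z)}.
\]
We write $\|\cdot\|_{HS}$ for the norm of $L^2(\T\times\T)$. The convolution $R_k*\eta_s$ is taken in the second variable.

\begin{lemma}\label{L.HS}
For $k,k'\in\mathcal K$,
\[
\|R_k-R_{k'}\|_{HS}\le CM^{-1/4}\|k-k'\|_2 .
\]
The map $z\mapsto R_k(\cdot,z)$ is continuous into $L^2(\T)$. For fixed $M$, the quantity $\vartheta_M(s)=\sup_{k\in\mathcal K}\|R_k-R_k*\eta_s\|_{HS}$ tends to $0$ as $s\downarrow0$.
\end{lemma}

\begin{proof}
Lift to $\R^d$ and dilate space by $\sqrt M$. This replaces $M$ by $1$ and does not increase the H\"older norm of the coefficient. By the Gaussian upper bound of \cite{aronson} and the maximum principle, the resulting Green function $G$ satisfies
\[
0\le G(x,z)\le C\int_0^\infty t^{-d/2}e^{-ct-c|x-z|^2/t}\,dt .
\]
Apply the interior gradient estimate for H\"older coefficients \citep[Theorem 8.32]{gt} on the ball of radius $\frac12\min(|x-z|,1)$ around $x$. For $d=1$, integrate the equation once instead. In each case
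\[
G+|\nabla_xG|\le C|x-z|^{-7d/10}e^{-c|x-z|}.
\]
Undo the dilation and periodize. We obtain $\sup_z\|G_k(\cdot,z)\|_2\le CM^{d/4-1}\le CM^{-1/4}$, and an even function $\Gamma$, independent of $k$, with
\[
\sqrt M\,G_k(x,z)+|\nabla_xG_k(x,z)|\le\Gamma(x-z),\qquad \|\Gamma\|_{4/3}\le CM^{d/8-1/2}\le CM^{-1/8}.
\]

Let $b=e^{2k'}-e^{2k}$. The resolvent identity reads
\[
(G_k-G_{k'})(x,z)=\int b(y)\big(\nabla_yG_k(x,y)\cdot\nabla_yG_{k'}(y,z)+MG_k(x,y)G_{k'}(y,z)\big)dy .
\]
The right side is at most $\int\Gamma(x-y)|b(y)|\Gamma(y-z)\,dy$ in absolute value. By Young's inequality, used twice,
\[
\|G_k-G_{k'}\|_{HS}^2\le\iint|b(y)||b(y')|\,(\Gamma*\Gamma)(y-y')^2\,dy\,dy'\le\|b\|_2^2\,\|\Gamma*\Gamma\|_2^2\le\|b\|_2^2\,\|\Gamma\|_{4/3}^4 .
\]
Also, the kernel $G_{k'}(x,z)b(z)$ has norm at most $CM^{-1/4}\|b\|_2$. Since $|b|\le C|k-k'|$, the first assertion follows.

The second holds because $G_k$ is continuous off the diagonal and is bounded by a square integrable function of $x-z$. By the first assertion, $\{R_k:k\in\mathcal K\}$ is compact in $L^2(\T\times\T)$, which gives the third.
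\end{proof}

Let $\theta_1(\nu)\ge\theta_2(\nu)\ge\cdots$ be the positive eigenvalues of $T_\nu$ on $L^2(\nu)$. Let $\psi_\nu$ be the positive principal eigenfunction with $\int\psi_\nu^2\,d\nu=1$. Eigenfunctions are extended to all of $\T$ by the eigenvalue equation. Thus
\begin{equation}\label{eq:dictionary}
\theta_j(\nu_n)=(\lambda_j+1)/m,\qquad \psi_{\nu_n}(X_i)=r_i .
\end{equation}
Consider deterministic regular measures $\nu$, depending on $n$, with $[h_\nu]\le2$. By the Arzel\`a--Ascoli argument, every subsequence has a further subsequence along which
\begin{equation}\label{eq:subseq}
h_\nu-\bar h_\nu\to k\in\mathcal K\quad\text{uniformly}.
\end{equation}

\begin{lemma}\label{L.limit}
Along a subsequence satisfying \eqref{eq:subseq}, the following hold.
\begin{enumerate}[(a)]
\item Let $\nu'=\nu+(\sigma_n'-\sigma_n)/n$ be regular, where $\sigma_n,\sigma_n'$ are probability measures converging weakly to $\sigma,\sigma'$. Then
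\[
n\tau(h_{\nu'}-h_\nu)\to\int R_k(\cdot,z)\,(\sigma'-\sigma)(dz)\quad\text{in }L^2(\T).
\]
\item Let $V_n\to V\in C(\T)$ uniformly, and put $\tilde\nu=e^{\tau V_n}\nu$. Let $E_1>E_2\ge\cdots$ be the eigenvalues of
\[
e^{-2k}\nabla\cdot(e^{2k}\nabla)+Mk+V\quad\text{on }L^2(e^{2k}dx),
\]
and let $f_1>0$ be its normalized ground state. Then $\tau^{-1}\log\theta_j(\tilde\nu)-M\bar h_\nu\to E_j$ for each $j$, and $\psi_{\tilde\nu}\to e^kf_1$ uniformly.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof constants may depend on $M$, $V$ and $j$. We first record a variational convergence of the kind used by \cite{gts}. Suppose that $J$ is symmetric and $J(x,y)=w(x-y)(e^{2k(x)}+o(1))$ uniformly. Put
\[
\mathcal E_n(f)=\frac1{2\tau}\iint J(x,y)(f(x)-f(y))^2\,d\nu\,d\nu,\qquad \mathcal E(f)=\int e^{2k}|\nabla f|^2dx,
\]
with $\mathcal E=\infty$ outside $H^1$. Then
\begin{equation}\label{eq:gamma}
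\mathcal E_n(f)\to\mathcal E(f)\ \text{ if }f\in C^1,\qquad \liminf_n\mathcal E_n(f_n)\ge\mathcal E(f)\ \text{ if }f_n\to f\in C(\T)\text{ uniformly}.
\end{equation}
The first statement follows from regularity and $\int w(z)(z\cdot e)^2dz=2\tau|e|^2$. For the second, let $\hat f_n$ equal the $\nu$-average of $f_n$ on each cell. For any $t<1$, Jensen's inequality on pairs of cells gives
\[
\mathcal E_n(f_n)\ge(1-o(1))\frac{d+2}{\omega_d}\int_{|z|<t}\int_\T e^{2k(x)}\Big(\frac{\hat f_n(x+\eps z)-\hat f_n(x)}\eps\Big)^2dx\,dz .
\]
The difference quotients converge to $z\cdot\nabla f(x)$ as distributions. Use weak lower semicontinuity, and let $t\uparrow1$.

\emph{(a)} By Lemma \ref{L.twopoint}(b), the functions $u,u'$ in \eqref{eq:linear} both converge uniformly to $e^k$. So $J$ is as above and $\kappa\to e^{2k}$. The function $v_n=n\tau(h_{\nu'}-h_\nu)$ solves
\[
M\kappa v_n-\mathcal L_Jv_n=u\,T_{\sigma_n'-\sigma_n}u' .
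\]
Fix $\varphi\in C(\T)$, and let $y_n$ solve the same equation with right side $\varphi$. By Lemma \ref{L.green}, with a multiple of Lebesgue measure as the dominating measure, the $y_n$ are bounded and asymptotically equicontinuous. They minimize $\mathcal E_n(y)+\int(M\kappa y^2-2\varphi y)\,d\nu$. By \eqref{eq:gamma}, every limit point minimizes the corresponding continuum functional. Hence $y_n\to G_k\varphi$ uniformly. Since $\mathcal L_J$ is symmetric in $L^2(\nu)$,
\[
\int v_n\varphi\,d\nu=\int u'\,T_\nu(uy_n)\,d(\sigma_n'-\sigma_n)\to\int e^{2k}\,G_k\varphi\;d(\sigma'-\sigma).
\]
The bounds of Lemma \ref{L.green} hold for $v_n$ with the measure $C(\sigma_n+\sigma_n')$. They show that $d\nu$ may be replaced by $dx$ on the left, that $v_n$ is bounded in $L^2$, and that $\|v_n-v_n*\eta_s\|_2\le C(s+\eps)^\alpha$. The first two facts identify the weak limit of $v_n$. The third makes the convergence strong.

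\emph{(b)} Write $h=h_\nu$, $u=e^{h-\bar h}$ and $J(x,y)=w(x-y)u(x)u(y)$. Substituting $\psi=e^{-\tau V_n}uf$ and using $T_\nu u=e^{\beta h}u$, we get
\[
\int\psi\,T_{\tilde\nu}\psi\,d\tilde\nu=\int e^{\beta h}u^2f^2d\nu-\tau\mathcal E_n(f).
\]
So the numbers $E_{j,n}=\tau^{-1}(e^{-\beta\bar h}\theta_j(\tilde\nu)-1)$ are the max-min values of the quotient
\[
\frac{\int W_nu^2f^2d\nu-e^{-\beta\bar h}\mathcal E_n(f)}{\int e^{-\tau V_n}u^2f^2d\nu},\qquad W_n=\frac{e^{\beta(h-\bar h)}-e^{-\tau V_n}}\tau\to Mk+V .
\]
Here $e^{-\beta\bar h}\to1$ by \eqref{eq:crude}. Testing on $j$-dimensional spaces of $C^1$ functions gives $\liminf E_{j,n}\ge E_j$. The quotient is bounded above, so each sequence $(E_{j,n})_n$ is bounded.

Let $f=f_{j,n}$ correspond to the $j$-th normalized eigenfunction. At every point it satisfies
\[
e^{-\beta\bar h}\mathcal L_Jf=(E_{j,n}e^{-\tau V_n}-W_n)u^2f,\qquad |f|\le C\,T_\nu|f| .
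\]
Apply Lemma \ref{L.green} with $\kappa=1$ and the measure $C|f|\nu$. By the Cauchy--Schwarz inequality and \eqref{eq:g}, the convolution of this measure with $g$ is bounded. So the $f_{j,n}$ are bounded and asymptotically equicontinuous.

Along a further subsequence, $f_{1,n},\dots,f_{j,n}$ converge uniformly to an orthonormal system in $L^2(e^{2k}dx)$. Applying \eqref{eq:gamma} to their linear combinations gives $\limsup E_{j,n}\le E_j$. It also shows that the limit of $f_{1,n}$ is a nonnegative maximizer, and hence equals $f_1$. Finally, $\tau^{-1}\log(1+\tau E_{j,n})\to E_j$, which is the claim.
\end{proof}

\begin{lemma}\label{L.part2}[Proof of {\bf Part 2}]
Fix $M\ge1$, $\delta>0$ and a small $s>0$, and let $D=h_{\nu_n}-h_{\nu_n*\eta_s}$. There are deterministic numbers $b_n$ such that
\[
\liminf_n\PP\big(N_{\delta_0}\le1,\ N_{\eta_s}\le1,\ \|D-b_n\|_2\le\delta\big)\ge1-CM^{-1/10}-C\vartheta_M(s)^2/\delta^2 .
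\]
\end{lemma}

\begin{proof}
Let $\chi=\chi_0(N_{\delta_0})\chi_0(N_{\eta_s})$, where $\chi_0(t)=\min\{1,(2-t)_+\}$. By Lemma \ref{L.part1},
\begin{equation}\label{eq:chi}
\PP(\chi<1)+\sum_j\E(\chi-\chi^j)^2\le CM^{-1/10}+o(1).
\end{equation}
We claim that, uniformly over configurations with $\chi>0$,
\begin{equation}\label{eq:contract}
\sum_j\E'\big[\mathbf 1\{\chi^j>0\}\|D^j-D\|_2^2\big]\le CM^{-1/2}\|D-\bar D\|_2^2+C\vartheta_M(s)^2+o(1).
\end{equation}
It is enough to check this along deterministic sequences of such configurations for which \eqref{eq:subseq} holds for both $\nu_n$ and $\nu_n*\eta_s$, with limits $k$ and $k'$. Put
\[
K_z=R_k(\cdot,z)-(R_{k'}*\eta_s)(\cdot,z).
\]
By Lemma \ref{L.limit}(a) and compactness of $\T$,
\[
\big\|n\tau(D^j-D)-(K_{X_j'}-K_{X_j})\big\|_2\to0
\]
uniformly over $j$ and over $X_j'$ with $\chi^j>0$. The map $z\mapsto K_z$ is continuous, and $\nu_n$ converges weakly to Lebesgue measure. So the upper limit of the left side of \eqref{eq:contract} is at most $4\gamma^2\int\|K_z\|_2^2\,dz$. By Lemma \ref{L.HS}, this is at most $CM^{-1/2}\|k-k'\|_2^2+C\vartheta_M(s)^2$. Since $D-\bar D\to k-k'$, the claim follows.

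For $b\in\R$, define the $L^2(\T)$-valued random variable
\[
F_b=\chi\,\frac{D-b}{\|D-b\|_2+\delta},
\]
with $F_b=0$ when $\chi=0$. By translation invariance, $\E F_b$ is a constant function. Its value is continuous in $b$ and tends to $\mp\E\chi$ as $b\to\pm\infty$. We may therefore choose $b_n$ so that $F=F_{b_n}$ has mean zero. The triangle inequality gives
\[
\|F-F^j\|_2\le|\chi-\chi^j|+\min(\chi,\chi^j)\,\frac{2\|D^j-D\|_2}{\|D-b_n\|_2+\delta}.
\]
Now use the Efron--Stein inequality, \eqref{eq:chi}, \eqref{eq:contract} and $\|D-\bar D\|_2\le\|D-b_n\|_2$. The unknown size of $D$ cancels, and we get
\[
\E\|F\|_2^2\le CM^{-1/10}+C\vartheta_M(s)^2/\delta^2+o(1).
\]
On the event $\{\chi=1,\ \|D-b_n\|_2>\delta\}$ we have $\|F\|_2\ge1/2$. Markov's inequality and \eqref{eq:chi} finish the proof.
\end{proof}

\begin{proof}[Proof of {\bf Theorem \ref{Th.edge}}]
Give $\R^{\mathbb N}\times C(\T)$ a complete, translation invariant product metric, and let $d_P$ be the Prokhorov distance between laws. For regular $\nu$ put
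\[
\Theta_j(\nu)=\tau^{-1}\log\theta_j(\nu),\qquad S(\nu)=\big((\Theta_j(\nu))_{j\ge1},\ w*\psi_\nu\big).
\]
Undefined entries are set to zero, and $S-b$ means that $b$ is subtracted from every $\Theta_j$. Arguing along subsequences, Lemma \ref{L.limit}(b) with $V_n=0$ gives two facts for fixed $M$ and large $n$.
\begin{enumerate}[(i)]
\item If $[h_\nu]\le1$, then $\|\psi_\nu-w*\psi_\nu\|_\infty=o(1)$, and both $\inf\psi_\nu$ and $\Theta_1(\nu)-\Theta_2(\nu)$ are at least some $c_M>0$.
\item For each $\zeta>0$ there is $\delta>0$ with the following property. If $[h_\nu],[h_{\nu'}]\le1$ and $\|h_\nu-h_{\nu'}-b\|_2\le\delta$, then $S(\nu)-Mb$ is within distance $\zeta$ of $S(\nu')$.
\end{enumerate}
For (ii), note that along a sequence of counterexamples with $\delta\to0$, the two measures would have the same limit $k$ in \eqref{eq:subseq}, while $\bar h_\nu-\bar h_{\nu'}-b\to0$.

Let $S^s$ consist of the eigenvalues and the positive normalized ground state $\phi^s$ of the operator \eqref{eq:AH}. For fixed $s$, the central limit theorem in a Sobolev space of high order shows that $\sqrt n(\nu_n*\eta_s-1)$ converges in law to $\eta_s*\xi$ in $C(\T)$. Hence
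\[
V_n=\tau^{-1}\log(\nu_n*\eta_s)\to\gamma\,\eta_s*\xi\quad\text{in law}.
\]
Apply Lemma \ref{L.limit}(b) with $\nu$ equal to Lebesgue measure, for which $h_\nu=0$. It shows that $S(\nu_n*\eta_s)-C_s\to S^s$ in law.

Given $\zeta>0$, choose $M$ large, then $\delta$ as in (ii), and then $s_0$ so small that the error in Lemma \ref{L.part2} is below $\zeta$ for all $s\le s_0$. We conclude that
\begin{equation}\label{eq:final}
\lim_{s\downarrow0}\ \limsup_n\ \inf_{b\in\R}d_P\big(S(\nu_n)-b,\ S^s\big)=0 .
\end{equation}

The eigenvalues of $\mathcal H^s$ converge, so \eqref{eq:final} gives $\Theta_1(\nu_n)-\Theta_2(\nu_n)\to\Lambda_1-\Lambda_2$ in law. By (i) and Lemma \ref{L.part1}, with $M$ arbitrarily large, $\Lambda_1>\Lambda_2$ almost surely. Norm resolvent convergence then gives $\phi^s\to\phi$ in $L^2$ in probability, where $\phi\ge0$ is the ground state of $\mathcal H_\gamma$.

By \eqref{eq:final}, the laws of $\phi^s$ on $C(\T)$ are Cauchy as $s\downarrow0$. Hence $\phi$ is continuous, and $S^s\to((\Lambda_j)_j,\phi)$ in law in $\R^{\mathbb N}\times C(\T)$. Using \eqref{eq:final} once more, we find deterministic $b_n^*$ such that
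\[
S(\nu_n)-b_n^*\to\big((\Lambda_j)_j,\phi\big)\quad\text{in law}.
\]
By (i) and Lemma \ref{L.part1}, $\phi$ is strictly positive and $\|\psi_{\nu_n}-w*\psi_{\nu_n}\|_\infty\pto0$.

Realize the convergence almost surely by Skorokhod's theorem, and sample the points and the noise from their conditional laws. Since $\theta_1(\nu_n)\pto1$, we have $\tau b_n^*\to0$. The theorem now follows from \eqref{eq:dictionary}, with $a_n=me^{\tau b_n^*}-1$.
\end{proof}

\begin{proof}[Proof of {\bf Theorem \ref{Th.bias}}]
Put $Z_i=(m-d_i)/\sqrt m$. Given $X_1,X_2$ at distance more than $2\eps$, the degrees $d_1,d_2$ are two counts of a multinomial vector with $n-2$ trials and probabilities $m/n\to0$. So $Z_1,Z_2$ are asymptotically independent standard normal variables. A second moment computation gives
\begin{equation}\label{eq:degrees}
\frac1n\sum_i\delta_{(X_i,Z_i)}\Rightarrow\mathrm{Leb}\otimes\mathcal N(0,1)\quad\text{in probability}.
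\end{equation}
Since $\E Z_1^8\le C$, continuous test functions of quadratic growth are allowed. By passing to almost surely convergent subsequences, we may also use test functions that depend on $\phi$. By \eqref{eq:identity} and Theorem \ref{Th.edge},
\[
\frac{\lambda_1-m}{\sqrt m}=-\frac{\sum_iZ_ir_i}{\sum_ir_i}\pto0 .
\]
Hence $\sqrt m\,\Delta^E_{i,n}=(Z_i+o_p(1))(\phi(X_i)+o_p(1))$ uniformly in $i$, and $\mu_n^E\Rightarrow\mu_\infty$ in probability. The second identity in \eqref{eq:identity} gives
\[
m\Delta^E_{[n]}=\frac1n\sum_iZ_i^2\phi(X_i)+o_p(1)\pto\int\phi .
\]

The case $\gamma=0$ is clear, so let $\gamma>0$. Put $e(x)=\sqrt2\cos(2\pi x_1)$ and $t_0=\gamma\langle\xi,e\rangle$. By \eqref{eq:AH}, the operator $\mathcal H'=\mathcal H_\gamma-t_0e$ is a function of $\xi-\langle\xi,e\rangle e$. It is therefore independent of the Gaussian variable $t_0$. The constant function is an eigenfunction of $\mathcal H'+te$ for at most one $t$. So $\phi$ is almost surely non-constant, and $0<\int\phi<1$.

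Let $(\Lambda(t),\phi_t)$ be a top eigenpair of $\mathcal H'+te$. The domain of $\mathcal H'$ is dense, so $\Lambda(t)/t\to\max e$ as $t\to\infty$. Also $\Lambda(t)\le\Lambda(0)+t\int e\phi_t^2$. Hence $\phi_t^2$ concentrates near the null set $\{x_1=0\}$, and $\int|\phi_t|\to0$. It follows that $\PP(\int\phi<\zeta)>0$ for every $\zeta>0$. So $\int\phi$ is not almost surely constant.
\end{proof}

\begin{proof}[Proof of {\bf Theorem \ref{Th.sub}}]
With probability tending to one, every ball of radius $\eps$ contains at most $2m$ points, and so $\lambda_1\le2m$. Fix $\zeta>0$ and divide $\T$ into $L^d$ equal cubes, where $L$ is large and fixed. Call a cube $B$ \emph{heavy} if $\sum_{X_i\in B}r_i\ge\zeta'n$, where $\zeta'=\zeta L^{-d}/2$.

By the Cauchy--Schwarz inequality, with probability tending to one each of these sums is at most $2L^{-d/2}n$. So $\sum_ir_i\ge\zeta n$ forces at least $\zeta L^{d/2}/4$ cubes to be heavy. For $L$ large, two of them have disjoint concentric dilates $3B$ and $3B'$. We show that any fixed such pair is heavy with probability $o(1)$. Constants may now depend on $\zeta$ and $L$.

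Let $\chi$ be a Lipschitz cutoff equal to $1$ on $B$ and to $0$ outside $2B$, and put $f_i=\chi(X_i)r_i$. Then
\[
\lambda_1\sum_if_i^2-\langle f,A_nf\rangle=\frac12\sum_{i,j}A_{ij}r_ir_j\big(\chi(X_i)-\chi(X_j)\big)^2\le Cm\eps^2n .
\]
If $B$ is heavy, then $\sum_if_i^2\ge\zeta'^2n$, so the Rayleigh quotient of $f$ is at least $\lambda_1-C_1m\eps^2$. The same applies to $B'$. If both are heavy, the top eigenvalue $t$ of the graph induced on $3B'$ thus lies in $[\lambda_1-C_1m\eps^2,\lambda_1]$.

Condition on the points in $3B'$, which we may assume number at most $n/2$. This fixes $t$. The points in $3B$ can be written as $U_1,\dots,U_N$, where $U_1,U_2,\dots$ are i.i.d.\ uniform on $3B$, and $N$ is an independent binomial variable with $\max_j\PP(N=j)\le Cn^{-1/2}$. Call an index $j$ \emph{critical} if the graph on $U_1,\dots,U_j$ has the following properties.
\begin{itemize}
\item Every $\eps$-ball contains at most $2m$ points, and the top eigenvalue is at most $t+C_1m\eps^2$.
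\item Some $f\ge0$, supported in $2B$, has $\sum f_i^2\le n$, $\sum f_i\ge\zeta'n$ and Rayleigh quotient at least $t-C_1m\eps^2$.
\end{itemize}
If both cubes are heavy, then $N$ is critical.

Suppose that $j$ is critical, and let $F(y)=\sum_{i\le j}f_i\mathbf 1\{|U_i-y|\le\eps\}$. For $y$ uniform on $3B$, we have $\E F(y)\ge\zeta'm$ and $\E F(y)^2\le Cm^2$. Put $q=\lceil C_2(1+n\eps^2)\rceil$ with $C_2$ large. By Chebyshev's inequality, with conditional probability at least $1/2$,
\[
\Sigma:=\sum_{l=1}^qF(U_{j+l})^2\ge\frac1q\Big(\sum_{l=1}^qF(U_{j+l})\Big)^2\ge cqm^2 .
\]
Extend $f$ by the values $F(U_{j+l})/(4m)$. Its Rayleigh quotient was at most $2m$, so it increases by at least
\[
\frac{3\Sigma/(8m)}{n+\Sigma/(16m^2)}\ge\frac{cmq}n>2C_1m\eps^2 .
\]
The top eigenvalue does not decrease when points are added. So on this event no index from $j+q$ onwards is critical. The expected number of critical indices is therefore at most $2q$, and
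\[
\PP(N\text{ is critical})\le Cq\,n^{-1/2}\le C\big(n^{-1/2}+\sqrt{n\eps^4}\big)\to0 .
\]
This proves $\frac1n\sum_ir_i\pto0$. Interpolating with $\frac1n\sum_ir_i^2=1$ gives $\frac1n\sum_ir_i^{4/3}\pto0$.

By \eqref{eq:identity}, $\lambda_1$ is the $r$-weighted mean of the degrees. With $Z_i$ as before, H\"older's inequality and $\E Z_1^8\le C$ give
\[
\frac1{nm}\sum_i(\lambda_1-d_i)^2r_i\le\frac1n\sum_iZ_i^2r_i\pto0 .
\]
Hence $m\Delta^E_{[n]}\pto0$ by \eqref{eq:identity}, and $\frac1n\sum_i\sqrt m\,|\Delta^E_{i,n}|\pto0$ by the Cauchy--Schwarz inequality.
\end{proof}

\begin{remark}\textbf{The limiting measure.}
Given $\phi$, the measure $\mu_\infty$ is the law of $Z\phi(U)$, where $Z$ is standard normal and $U$ is an independent uniform point of $\T$. Its variance is $1$ and its first absolute moment is $\sqrt{2/\pi}\int\phi$. For $\gamma>0$ it is therefore random and almost surely not Gaussian.
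\end{remark}

\begin{remark}\textbf{Significance.}
The measure $\mu_\infty$ is symmetric and has no atoms. Under Assumption A, the proportion of vertices with nonnegative bias thus tends to $1/2$ in probability. In the terminology of \cite{hdhp}, the paradox is marginally significant.
\end{remark}

\section{Some Illustrative Examples}

\subsection{Above the critical scale}
Let $d\le3$, $\eps\to0$ and $n\eps^4\to\infty$. Then $\gamma=0$, and the $\Lambda_j$ are the numbers $-4\pi^2|z|^2$ with $z\in\mathbb Z^d$. We obtain
\[
\max_i|r_i-1|\pto0,\qquad \frac{\lambda_1-\lambda_2}{m\tau}\pto4\pi^2,\qquad m\Delta^E_{[n]}\pto1,
\]
and $\mu_n^E\Rightarrow\mathcal N(0,1)$ in probability. This range includes radii for which the spectral gap, of order $m\eps^2$, is far smaller than the fluctuation $\sqrt m$ of a single degree.

\subsection{The critical scale}
Let $\eps=bn^{-1/4}$ with $b>0$. The parameters in Theorem \ref{Th.edge} are as follows.
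\[
\begin{array}{c|ccc}
 & d=1 & d=2 & d=3\\ \hline
\text{coupling }\gamma & 6/b^2 & 8/b^2 & 10/b^2\\[2pt]
\text{mean degree }m & 2b\,n^{3/4} & \pi b^2n^{1/2} & \frac43\pi b^3n^{1/4}\\[2pt]
\text{eigenvalue scale }m\tau & \frac13b^3n^{1/4} & \frac18\pi b^4 & \frac2{15}\pi b^5n^{-1/4}
\end{array}
\]
In dimension two, the gap $\lambda_1-\lambda_2$ converges in law without any normalization. Its limit is $\pi b^4/8$ times the spectral gap of the renormalized Anderson Hamiltonian.

\subsection{Degree against eigenvector centrality}
Suppose Assumption A holds with $\gamma>0$. By Theorem \ref{Th.edge} and \eqref{eq:degrees}, the empirical law of the pairs $((d_i-m)/\sqrt m,\,r_i)$ converges to the product of $\mathcal N(0,1)$ and the law of $\phi(U)$ given $\phi$. Both factors are non-degenerate. So the empirical correlation between degree and eigenvector centrality tends to zero in probability, although the EFP holds on every connected graph.

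\end{document}
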